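# Reed–Muller encoders with a-priori information at the decoder: vanishing block error probability up to the Shannon limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one classical encoder, chosen without knowledge of the source or the channel, lets the decoder draw the full benefit of a-priori information. The bits of an uncompressed i.i.d. binary source $X$ are used as the coefficients of a Reed–Muller polynomial of rate $R\in(0,1)$. Its values are sent over a binary memoryless symmetric channel of capacity $C$. We prove that a MAP decoder with memoryless side information $Y$, which knows the source and channel laws, recovers the whole message whenever $R\,H(X|Y)<C$. The block error probability decays faster than any power of the length. No encoder can pass this limit, and $R$ may exceed $C$. We also consider two nodes that apply this same encoder to symmetrically correlated binary sources and transmit over independent symmetric channels. We determine the region of reliable block decoding up to its boundary: it is the Slepian–Wolf region cut by one further constraint.

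## I. Introduction

A receiver often knows something about the information bits before it looks at the channel output. The source may be redundant, or a correlated signal may have been observed elsewhere. A joint source–channel decoder takes this knowledge as a-priori information (API) [2]. Abrardo [1] showed that the pairwise error probability then depends on the information weight as well as on the codeword weight. The object to be designed is therefore the encoder, and not only the code. He questioned the assumption that good classical codes remain good with API, and compared convolutional and turbo encoders with random ones at the cutoff rate.

The ultimate benchmark is the Shannon limit $R\,H(X|Y)\le C$. Random linear encoders attain limits of this kind [3], [4], [5]. A capacity-achieving code need not do so. If $X$ is uniform and the encoder is systematic, each systematic output $W(X)$ carries only $C-I(Y;W(X))$ new bits. Reliable decoding then requires $R\,[H(X|Y)+I(Y;W(X))]\le C$, whatever the code.

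Without API, Reed–Muller (RM) codes are known to achieve capacity. This was proved on erasure channels by Kudekar et al. [7], for the bit error probability on binary memoryless symmetric (BMS) channels by Reeves and Pfister [8], and for the block error probability by Abbe and Sandon [9]. Abdelhadi et al. [10] treated two users with independent uniform messages. These proofs rest on the affine symmetry of the code. API on the polynomial coefficients destroys that symmetry and leaves only the permutations of the variables. Moreover, the new rates are those above $C$, where the channel output alone cannot determine the message.

We show that the original RM encoder nevertheless reaches the Shannon limit. Let $n=2^m$. The encoder maps a message $x=(x_S)$, indexed by the sets $S\subseteq[m]=\{1,\dots,m\}$ with $|S|\le r$, to

$$(Gx)_T=\sum_{S\subseteq T}x_S \pmod 2,\qquad T\subseteq[m].\tag{1}$$

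Let $r(R,m)$ be the largest degree $r$ for which the rate is at most $R$. This rate tends to $R$ as $m\to\infty$.

**Theorem 1.** *Let $0<R<1$ and $r=r(R,m)$. Let $(X_S,Y_S)$ be i.i.d. copies of a pair $(X,Y)$ with $X$ binary. Encode $(X_S)$ by (1) and send the result over a BMS channel of capacity $C$. If*

$$R\,H(X|Y)<C,$$

*then the MAP decoder that observes $(Y_S)$ and the channel output has block error probability at most $2^{-2^{m^{1/14}}}$ for all sufficiently large $m$.*

The encoder depends only on $R$ and $m$. It has no compression stage, interleaver or outer code. The case $H(X|Y)=1$ is the theorem of [9], which has a faster decay and which we use in the proof. We make no claim about decoding complexity.

The proof starts from a weak estimate, namely that the equivocation is $O(n/\log m)$. This step uses the entropic Freiman–Ruzsa theorem [11], which was first applied to RM codes in [12]; a related structure theorem for sums appears in [13]. The central step then removes the remaining uncertainty. As in [9], we take a majority vote over restrictions of the polynomial. There the restrictions overlap, and affine symmetry controls their dependence. We show that API makes it possible to discard the overlap, so that the votes are exactly independent.

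Section II introduces the model. Section III derives the weak estimate, and Section IV turns it into a bound on the block error probability. Section V treats correlated signals observed at two nodes. Section VI concludes.

## II. System model and preliminaries

### A. Notation

Logarithms are in base 2, and $h_2$ is the binary entropy function. Let $\mathcal X_a$ be the space of coefficient vectors of degree at most $a$, and let $k_a$ be its dimension. By the central limit theorem,

$$r(R,m)=m/2+(z_R+o(1))\sqrt m,\tag{2}$$

with $z_R$ strictly increasing in $R$. Deleting $o(\sqrt m)$ variables while keeping the degree therefore does not change the limiting rate. Also, $\binom ma=\Theta(2^m/\sqrt m)$ when $a=m/2+O(\sqrt m)$.

We write a BMS channel as $c\mapsto(c+N,\omega)$, where the noise $(N,\omega)$ is independent of $c$. Its capacity is $1-H(N|\omega)$. If the capacity is positive, the Bhattacharyya parameter $\beta$ is less than 1. A bit with any prior, observed through $\ell$ independent uses, has equivocation at most $\beta^\ell$. For a channel or list of channels $Q$, we write $Q^\epsilon$ for $Q$ followed by independent erasures of probability $\epsilon$.

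Let a uniform word $c$ of a linear code $\mathcal C$ be sent through independent BMS channels, with output $Z$. Write $E(\mathcal C)=H(c|Z)$. We use four elementary facts.

**(E1)** Adding a codeword to the input shifts the posterior by that codeword. With fair tie-breaking, the error event of the MAP estimate of a linear functional depends only on the noise and the coin.

**(E2)** For a subcode $\mathcal C'$, we have $E(\mathcal C)=H(c\bmod\mathcal C'\,|\,Z)+E(\mathcal C')$. In particular, $E(\mathcal C')\le E(\mathcal C)\le E(\mathcal C')+\dim(\mathcal C/\mathcal C')$.

**(E3)** If $c$ is an injective linear image of a message $v$, then $Z$ is equivalent to $v+B$ together with a side variable. Here $B$ is a left inverse of the encoder applied to $N$, and the side variable consists of $\omega$ and the syndrome of $N$. For $v$ uniform on a subspace $V$, the equivocation is $H(B\,|\,B\bmod V)$, conditioned on the side variable.

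**(E4)** The MAP block error probability satisfies $P_e\le E(\mathcal C)\le h_2(P_e)+P_e\dim\mathcal C$.

### B. A model with two links

One model covers both Theorem 1 and the case study. Define

$$\mathcal C(a,b,m)=\{(x,\;Gu,\;G(u+x)):\ x\in\mathcal X_a,\ u\in\mathcal X_b\}.$$

Its three parts are observed through BMS channels $P$, $W_1$ and $W_2$. The channel $P$ represents the API and has capacity $1-h$. Let $C_j$ be the capacity of $W_j$. Let $C_{12}$ be the capacity of the channel $W_{12}$ that sends one bit through both $W_1$ and $W_2$.

We call $(R,P,W_1,W_2)$ *admissible* if $0<R<1$, $h<1$ and

$$Rh<C_1,\qquad Rh<C_2,\qquad R(1+h)<C_1+C_2,\qquad R<C_{12}.\tag{3}$$

**Proposition 1.** *For admissible parameters and $r=r(R,m)$, we have $E(\mathcal C(r,r,m))\le 2^{-2^{m^{1/14}}}$ for all large $m$.*

*Proof of Theorem 1 from Proposition 1.* Let $\mathbf X$ be the source block and let $x$ be an independent uniform vector. Giving the decoder $x+\mathbf X$ tells it nothing about $\mathbf X$, and recovering $x$ is then equivalent to recovering $\mathbf X$. By adding $G(x+\mathbf X)$ to the channel output, the decoder obtains a channel observation of $Gx$. It also observes $x$ through the BMS channel $P:x_S\mapsto(x_S+X_S,Y_S)$, for which $h=H(X|Y)$.

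This is the model above with $W_1$ noiseless, so that $u$ is known. Conditions (3) follow from $R<1$ and $Rh<C$. If $h<1$, apply Proposition 1 and (E4). If $h=1$, apply (K1) below. ∎

### C. Known results

**(K1)** [9, Theorem 1]. On a fixed BMS channel, RM codes with limiting rate below capacity have block error probability $2^{-2^{\Omega(\sqrt m)}}$.

**(K2)** [11, Theorem 1.8]. Let $U,U'$ be i.i.d. in a finite binary vector space. There is a subspace $V$ such that, with $U_V$ uniform on $V$ and independent of $U$,

$$2H(U+U_V)-H(U)-\dim V\le 12\,[H(U+U')-H(U)].$$

**(K3)** [14]. The only nonzero linear spaces of functions $\mathbb F_2^m\to\mathbb F_2$ that are invariant under all invertible affine substitutions are the RM codes.

## III. Equivocation evaluation

### A. The effect of the Kronecker structure

In this subsection a *noise* is a random element of a binary vector space $\mathcal X$ together with a side variable. Entropies are conditioned on the side variables of the noises involved. The letters $U$ and $D$ denote random vectors independent of all noises.

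For independent noises $A,B$, put $\Xi=A+B$ and

$$\mathcal E=H(A)+H(B)-H(\Xi),\qquad 
\mathcal B=\max_V\,[H(A|A\bmod V)+H(B|B\bmod V)-\dim V],$$

where $V$ ranges over subspaces. The quantity $\mathcal E$ is the equivocation of a uniform $v$ given $v+A$ and $v+B$.

A *step* replaces $A,B$ by the noises $A'=(A^0,A^1)$ and $B'=(B^0,B^0+B^1)$ on $\mathcal X^2$. Superscripts denote independent copies, and primes denote quantities after one step.

**Lemma 1.** *Let $\ell\ge1$ be an integer. After $\tau\ge2\ell^24^\ell$ steps, the equivocation $\mathcal E_\tau$ satisfies*

$$2^{-\tau}\mathcal E_\tau\le\mathcal B+90\,\dim\mathcal X/\ell .$$

*Proof.* We have $\Xi'=(\Xi^0,\Xi^1+B^0)$. Hence $H(\Xi')\ge2H(\Xi)$ and $\mathcal E'\le2\mathcal E$.

For a subspace $V'\subseteq\mathcal X^2$, let $V_0$ be its first projection and let $V_1=\{v:(0,v)\in V'\}$. Then $B'\bmod V'$ determines $B^0\bmod V_0$, and together with $B^0$ it determines $B^1\bmod V_1$. The same holds for $A'$. Since $\dim V'=\dim V_0+\dim V_1$, we get $\mathcal B'\le2\mathcal B$.

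It therefore suffices to find one stage, of dimension $d$ say, at which $\mathcal E\le\mathcal B+90d/\ell$. We will use the inequality

$$H(F\bmod V)\le H(U\bmod V)+H(F+U)-H(U),\tag{4}$$

valid for independent $F,U$. It follows by reducing both arguments of $I(F;F+U)$ modulo $V$.

*1) Choice of the stage.* For $0<\kappa\le1$, define

$$J(U)=H(\Xi+U)-H(\Xi),\qquad g(\kappa)=\max_U\,[H(U)-J(U)/\kappa],$$

$$\mu(\kappa)=\min_U\,[H(\Xi+U)-\kappa H(U)]=H(\Xi)-\kappa g(\kappa).$$

Both $g$ and $\mu$ lie in $[0,d]$, and $g$ is nondecreasing. Let

$$e(U)=J(U)-\kappa H(U)+\kappa g(\kappa)\ge0$$

be the excess of $U$ over the minimum. We write $e(U_1|U_0)$ and $J(U_1|U_0)$ for averages over the conditional laws of $U_1$.

Let $(U_0,U_1)$ attain $\mu'(\kappa)$. Let $O$ consist of $\Xi^0+U_0$ and the side variables of $A^0,B^0$, and put $\Theta=B^0+U_1$. Then

$$\mu'=H(\Xi^0+U_0)-\kappa H(U_0)+H(\Xi^1+\Theta\,|\,O)-\kappa H(U_1|U_0).$$

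Conditioning further on $(B^0,U_0)$ shows that the third term is at least $H(\Xi^1+U_1|U_0)$. By the definition of $\mu$, it is also at least $\mu+\kappa H(\Theta|O)$. Thus

$$\mu'-2\mu\ge e(U_0)+e(U_1|U_0),\qquad 
\mu'-2\mu\ge\kappa\,[H(\Theta|O)-H(U_1|U_0)].\tag{5}$$

In particular, each $\mu(\kappa)/d$ is nondecreasing along the steps. The sum $\sum_{j=1}^\ell\mu(2^{-j})/d$ lies in $[0,\ell]$, so some step increases it by at most $\ell/\tau$. Fix the stage before that step and put $\delta=d/\ell$. By pigeonhole on $g$, some $\kappa\in\{2^{-1},\dots,2^{-\ell}\}$ satisfies

$$g(2\kappa)-g(\kappa)\le\delta,\qquad \mu'(\kappa)-2\mu(\kappa)\le 2d\ell/\tau\le\kappa^2\delta.\tag{6}$$

Fix this $\kappa$. Substituting $H(U)\le g(2\kappa)+J(U)/(2\kappa)$ in the definition of $e$ gives

$$J(U)\le2\kappa\delta+2e(U)\quad\text{for every }U.\tag{7}$$

*2) Construction of a subspace.* Let $e(U_*)=0$. By (7), $J(U_*)\le2\kappa\delta$, and so $H(U_*)\le g(\kappa)+2\delta$. For $D$ independent of $U_*$, the inequality $e(U_*+D)\ge0$ and data processing give

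$$\kappa\,[H(U_*+D)-H(U_*)]\le H(\Xi+U_*+D)-H(\Xi+U_*)\le J(D).\tag{8}$$

When $D$ is a copy of $U_*$, the bracket on the left is at most $2\delta$. So (K2) gives a subspace $V$ for which the nonnegative quantities $H(U_*+U_V)-\dim V$ and $H(U_*+U_V)-H(U_*)$ are both at most $24\delta$. The first equals $H(U_*\bmod V)$. Using (4) and (8), we obtain

$$\dim V\le g(\kappa)+26\delta,\qquad H(D\bmod V)\le24\delta+J(D)/\kappa\quad\text{for every }D.\tag{9}$$

*3) Both $U_0$ and $U_1$ are close to $V$.* By (5)–(7),

$$J(U_0)\le3\kappa\delta,\qquad J(U_0)+J(U_1|U_0)\le5\kappa\delta,\qquad H(\Theta|O)-H(U_1|U_0)\le\kappa\delta.$$

Since $H(\Theta|O,U_0)\ge H(U_1|U_0)$, we have $I(U_0;\Theta|O)\le\kappa\delta$. The vector $\Xi^0+U_1$ is obtained from $\Theta$ by adding the independent noise $A^0$. Therefore

$$I(U_0;\Xi^0+U_1)\le I(U_0;O)+I(U_0;\Theta|O)\le J(U_0)+\kappa\delta .$$

It follows that $J(U_1)=I(U_0;\Xi^0+U_1)+J(U_1|U_0)\le6\kappa\delta$. Now (9) gives

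$$H(U_0\bmod V)+H(U_1\bmod V)\le57\delta,\qquad H(U_0)\ge g(\kappa)-e(U_0)/\kappa\ge\dim V-27\delta .$$

Apply (4) to $F=(\Xi^0,B^0)$, $U=(U_0,U_1)$ and the subspace $V\times V$:

$$\begin{aligned}
H(A\bmod V)+H(B\bmod V)&\le57\delta+[H(\Xi)+J(U_0)-H(U_0)]+[H(\Theta|O)-H(U_1|U_0)]\\
&\le H(\Xi)-\dim V+90\delta .
\end{aligned}$$

Rearranging gives $\mathcal E\le\mathcal B+90\delta$. ∎

### B. Subcodes of the Reed–Muller code

To apply Lemma 1 we need a bound for every subcode. For a subspace $V\subseteq\mathcal X_r\times\mathcal X_r$ of pairs $(u,x)$, let $V_x$ be its projection on $x$. Let $E_W(V)$ be the equivocation of a uniform element of $V$ given only the outputs of $W_1$ and $W_2$.

**Lemma 2.** *Let the parameters be admissible, and let $m\to\infty$ with $k_r/n\to R$. For large $m$, every subspace $V$ satisfies*

$$E_W(V)\le(1-h)\dim V_x+n/m.$$

*Proof.* Choose $R'$ with $Rh<R'<\min\{R,\,C_1,\,C_2,\,C_1+C_2-R\}$, and put $r'=r(R',m)$. We first show that

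$$E_W(\mathcal X_r\times\mathcal X_{r'})\le n/m.\tag{10}$$

For additive noise without side variables this follows from [10]. We repeat that argument for BMS links, using the averaging method of [15].

Let $c(T)\in\mathbb F_2^2$ be the pair of bits sent at the point $T\in\mathbb F_2^m$. Restrict to a linear subspace $F$ of codimension $\tau=\lfloor m^{1/3}\rfloor$. The restricted code has total rate $R+R'+o(1)$. Given the side variables, its noisy word thus has entropy at most $(2-\alpha)|F|$ for a constant $\alpha>0$. By the chain rule and translation invariance,

$$H\big(c(0)\,\big|\,\text{outputs on }F\setminus\{0\}\big)\le2-\alpha.$$

For a nontrivial character $\chi:\mathbb F_2^2\to\{\pm1\}$, let $\varphi_F$ be the conditional mean of $\chi(c(0))$ given these outputs. Relative entropy in nats is at most the chi-square divergence. Hence some $\chi$ has $\mathbb E\varphi_F^2\ge\alpha(\ln2)/3$. By symmetry the same $\chi$ works for every $F$.

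By (E1), $\psi_F=\chi(c(0))\varphi_F$ depends only on the noise on $F\setminus\{0\}$. It is bounded by 1 in absolute value and has mean $\mathbb E\varphi_F^2$. Let $\psi$ be its average over a uniform $F$.

A nonempty set $K$ of nonzero points lies in $F$ with probability at most $2^{-\tau}$. By Cauchy–Schwarz, the components of the Efron–Stein decomposition satisfy $\|\psi^{(K)}\|^2\le2^{-\tau}\,\mathbb E_F\|\psi_F^{(K)}\|^2$. Hence $\operatorname{Var}\psi\le2^{-\tau}$. By Chebyshev's inequality, the sign of $\mathbb E_F\varphi_F$ equals $\chi(c(0))$ except with probability $O(2^{-\tau})$.

The same holds at every point. So one of the words $Gu$, $G(u+x)$ and $Gx$ has equivocation at most $n\,h_2(O(2^{-\tau}))$. Given the first or the second, what remains is an RM code of limiting rate $R'$ on $W_2$ or $W_1$. Given the third, it is an RM code of limiting rate $R$ on $W_{12}$. In each case (K1) and (E4) give (10).

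For general $V$, (E2) gives $E_W(V)\le E_W(\mathcal X_r\times V_x)$. It remains to bound

$$\Phi(V')=E_W(\mathcal X_r\times V')-(1-h)\dim V',\qquad V'\subseteq\mathcal X_r .$$

By (E3) and submodularity of entropy,

$$\Phi(V'+V'')+\Phi(V'\cap V'')\ge\Phi(V')+\Phi(V'').$$

The maximizers of $\Phi$ are therefore closed under sums, and there is a largest one. The function $\Phi$ does not involve the API observations, so it is invariant under affine substitutions. By (K3), the largest maximizer is $\mathcal X_a$ for some $a\le r$, where $\mathcal X_{-1}=\{0\}$.

If $a\le r'$, then (10) gives $\Phi(\mathcal X_a)\le n/m$. Otherwise (E2) gives $\Phi(\mathcal X_a)\le n/m+hk_a-k_{r'}$. Finally, $hk_a\le hk_r\le k_{r'}$ for large $m$. ∎

### C. A first bound

Put $\eta(m)=E(\mathcal C(r,r,m))/n$, with $r=r(R,m)$. We claim that for admissible parameters

$$\eta(m)=O(1/\log m).\tag{11}$$

Set aside $\tau=\lfloor m^{1/3}\rfloor$ variables. Enlarge the code by bounding only the degree in the other $m_0=m-\tau$ variables. By (E2) this cannot decrease the equivocation. The message now consists of $2^\tau$ blocks $(u,x)$, each of degree at most $r$ in $m_0$ variables.

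For one block, let $A$ be the API noise, which is uniform on the $u$ part. Let $B$ be the channel noise given by (E3). The transform (1) on $\tau$ variables is its own inverse, so the equivocation of the enlarged code is $\mathcal E_\tau$.

For any subspace $V$, the API on an information set of $V_x$ supplies $(1-h)\dim V_x$ bits. Hence

$$H(A|A\bmod V)\le\dim V-(1-h)\dim V_x.$$

Together with Lemma 2, this gives $\mathcal B\le2^{m_0}/m_0$. Lemma 1 with $\ell=\lfloor(\log m)/10\rfloor$ now yields (11).

## IV. Block error probability evaluation

The bound (11) still allows almost linearly many uncertain bits. We now show that it improves itself.

### A. Copies of a code with an unknown offset

Let $\xi$ be a random binary vector and let $O$ be any observation of it. Let $Z_j$ be the output of a fresh channel with input $\xi_j$. Conditioning on further outputs can only decrease $I(\xi_j;Z_j|\cdot)$. The chain rule therefore gives, for every set $K$,

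$$I(\xi;Z_K|O)\ge\sum_{j\in K}I(\xi_j;Z_j\,|\,O,Z_{K\setminus j}).\tag{12}$$

We average this inequality over a random $K$, as in area theorems and pinning arguments [7], [16].

In the next two lemmas, $Q$ is a list of $L$ BMS channels with Bhattacharyya parameters at most $\beta$. We fix $0<\epsilon<1$ and an integer $\ell\ge1$, and put $\Lambda=\ell/\epsilon$.

**Lemma 3.** *Let $\xi\in\mathbb F_2^L$ have any law. Let $Z$ be its output through $Q$, and let $Z^\epsilon$ be $Z$ after erasures. Then*

$$H(\xi|Z)\le\Lambda\,I(\xi;Z|Z^\epsilon)+L\beta^\ell .$$

*Proof.* Let $Z'$ be a second, independent output. Applying (12) with $K$ the erased set gives

$$I(\xi;Z|Z^\epsilon)\ge\epsilon\sum_jI(\xi_j;Z_j|Z_{[L]\setminus j})\ge\epsilon\sum_jI(\xi_j;Z_j'|Z).$$

Thus $\ell$ further outputs of the whole vector reduce $H(\xi|Z)$ by at most

$$\ell\sum_jI(\xi_j;Z'_j|Z)\le\Lambda\,I(\xi;Z|Z^\epsilon).$$

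They leave an equivocation of at most $L\beta^\ell$. ∎

For a linear code $\mathcal C\subseteq\mathbb F_2^L$, define

$$\mathcal C^{[t]}=\{(c_1+v,\dots,c_t+v):\ c_i\in\mathcal C,\ v\in\mathbb F_2^L\}.$$

Each of the $t$ blocks is sent through $Q$. We write $\bar E(\cdot\,;Q)$ for the equivocation divided by the length.

**Lemma 4.** *With $\theta=\Lambda/(1+\Lambda)$,*

$$\bar E(\mathcal C^{[t]};Q)\le(1+\Lambda/t)\,\bar E(\mathcal C;Q^\epsilon)+(\beta^\ell+\theta^t)/t .$$

*Proof.* Take $v$ uniform in a complement of $\mathcal C$, and take the $c_i$ independent and uniform. Let $Z_i$ be the output of block $i$. Put $H_i=H(v|Z_1,\dots,Z_i)$ and $\bar E=\bar E(\mathcal C;Q^\epsilon)$. The word $c_i+v$ determines both $v$ and $c_i$, and

$$I(c_i+v;Z_i\,|\,Z_i^\epsilon,Z_{<i})\le I(v;Z_i|Z_{<i})+H(c_i|Z_i^\epsilon,v)=H_{i-1}-H_i+L\bar E .$$

Lemma 3, applied conditionally on $Z_{<i}$, gives

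$$H_i\le\Lambda(H_{i-1}-H_i+L\bar E)+L\beta^\ell.$$

Equivalently, $H_i\le\theta H_{i-1}+(1-\theta)L(\Lambda\bar E+\beta^\ell)$. Hence $H_t\le L(\theta^t+\Lambda\bar E+\beta^\ell)$. Once $v$ is known, the remaining equivocation is at most $tL\bar E$. Divide the total by $tL$. ∎

### B. Independent votes for one coefficient

Fix admissible parameters. Choose $R^+>R$ and $\epsilon>0$ such that $(R^+,P^\epsilon,W_1^\epsilon,W_2^\epsilon)$ is still admissible. Let $\eta^+$ be the function $\eta$ for these parameters.

**Lemma 5.** *Let $w=w(m)$ be integers with $w\to\infty$ and $w\le m^{1/13}$. Suppose that, for large $m$, $\eta^+(m')\le2^{-w^2}$ whenever $m/2\le m'\le m$. Then $\eta(m)\le2^{-2^w}$ for large $m$.*

*Proof.*

*1) An auxiliary code.* Let $\beta<1$ be the largest Bhattacharyya parameter of $P^\epsilon$, $W_1^\epsilon$ and $W_2^\epsilon$. Here we use the assumption $h<1$. Set

$$\zeta=2^{-w^2},\qquad \ell=\Big\lceil\frac{w^2}{\log(1/\beta)}\Big\rceil,\qquad\Lambda=\frac{\ell w}{\epsilon},\qquad t=\lceil(1+\Lambda)w^2\rceil,\qquad m_0=m-2wt.$$

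Then $\beta^\ell\le\zeta$, $\theta^t\le\zeta$ and $t=O(w^5)$. In particular, $m-m_0=o(\sqrt m)$. Put $r=r(R,m)$ and $r^+=r(R^+,m_0)$.

Apply the operation $\mathcal C\mapsto\mathcal C^{[t]}$ to $\mathcal C(r^+,r^+,m_0)$, $w$ times in succession. Start from the original channels followed by $w$ erasure stages of probability $\epsilon/w$ each, and remove one stage at each application. The total initial erasure probability is at most $\epsilon$, so initially $\bar E\le\zeta$. By Lemma 4, each application replaces $\bar E$ by at most $2\bar E+\zeta$. On the original channels, the final code thus has equivocation at most

$$3^w\zeta\cdot t^w\cdot3\cdot2^{m_0}=2^{m_0-w^2+O(w\log w)}.\tag{13}$$

For $a\le r^+$, let $\mathcal P_a$ be the linear code of all arrays

$$\big(x^i,\ Gu^i,\ G(u^i+x^i+y^i)\big)_{i\in[t]^w},\qquad y^i=\sum_{\nu=1}^wy_\nu^i,\tag{14}$$

in $m_0$ variables. Here $u^i\in\mathcal X_{r^+}$ and $x^i,y^i_\nu\in\mathcal X_a$, and $y_\nu^i$ does not depend on the $\nu$-th entry of $i$. The vectors $x^i$ are padded with zeros up to degree $r^+$. The $\mathcal P_a$ are nested subcodes of the final code, so (13) bounds their equivocation.

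*2) A good degree in every window.* Let $\xi_a$ be the vector of degree-$a$ coefficients of $y^{(1,\dots,1)}$. Since $G$ is injective, $\xi_a$ is a linear function on $\mathcal P_a$. It vanishes on $\mathcal P_{a-1}$. Let $F_a$ be its equivocation when a uniform word of $\mathcal P_a$ is sent. By (E2), $F_a\le E(\mathcal P_a)-E(\mathcal P_{a-1})$, so (13) also bounds $\sum_aF_a$.

Adding the outputs of $W_1$ and $W_2$ gives a BMS channel with noise $N_1+N_2$. Its capacity is positive because $C_1,C_2>0$. Fix $R^-\in(0,R)$ below this capacity, and put $r^-=r(R^-,m)$.

Let $r^-<a'\le r$. By (2), the degrees from $a'$ to $a'+r^+-r$ contain $\Omega(2^{m_0})$ coefficients, uniformly in $a'$. Hence there is an $a$ such that

$$0\le a-a'\le r^+-r,\qquad F_a\le2^{-w^2+O(w\log w)}\binom{m_0}{a}.\tag{15}$$

Fix this $a$ and a set $S\subseteq[m_0]$ of size $a$.

*3) One vote.* Let $s=2^w$. Suppose that the decoder of $\mathcal P_a$ also observes through $P$ the coordinates of $\xi_a$ in a set $K$. Let $q(K)$ be its MAP error probability for the coordinate $S$.

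Let $K$ contain each coordinate independently with probability $1/s$. By concavity, one use of $P$ gives at least $2(1-h)\min(\pi,1-\pi)$ bits about a bit with prior $\pi$. Permutations of the $m_0$ variables preserve $\mathcal P_a$ and act transitively on the coordinates of $\xi_a$. Averaging (12) therefore gives

$$F_a\ge\frac1s\binom{m_0}{a}\,2(1-h)\,\mathbb E\,q(K).$$

By (15), $\mathbb E\,q(K)\le2^{-8}$ for large $m$.

Now assign each coordinate independently and uniformly to one of $s$ classes. Each class has the law of $K$. So there is a fixed partition $(K_\gamma)$, indexed by $\gamma\in\{1,2\}^w$, such that

$$\frac1s\sum_\gamma q(K_\gamma)\le2^{-8}.\tag{16}$$

*4) Finding $s$ independent votes in the RM code.* Consider $\mathcal C(a,r^+,m)$. Label its last $2wt$ variables by the triples in $[w]\times\{1,2\}\times[t]$. For a set $I$ of these variables, write $x[I]=(x_{S'\cup I})_{S'\subseteq[m_0]}$, and define $u[I]$ in the same way. For $\gamma\in\{1,2\}^w$ and $i\in[t]^w$, let

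$$I(\gamma,i)=\{(\nu,\gamma_\nu,i_\nu):\ \nu\in[w]\}.$$

These sets are nonempty and all distinct.

Fix $\gamma$, and write $I=I(\gamma,i)$. Put

$$x^i=x[I],\qquad u^i=\sum_{I'\subseteq I}u[I'],\qquad y^i=\sum_{I'\subsetneq I}x[I'].$$

At the points $T\cup I$ with $T\subseteq[m_0]$, the two links carry $Gu^i$ and $G(u^i+x^i+y^i)$. Each proper subset $I'$ omits some $\nu$, and its term in $y^i$ does not depend on $i_\nu$. These words, together with the $x^i$, therefore form an array (14).

The API on $x^i$ is available. For coordinates known to be zero, the decoder simulates it with fresh noise. Moreover, $x[I']$ has degree less than $a$ when $I'\ne\emptyset$. Hence $\xi_a$ is exactly the vector of coefficients $x_{S'}$ with $S'\subseteq[m_0]$ and $|S'|=a$. The API on these coefficients supplies the extra observations of step 3.

Let vote $\gamma$ be the estimate of $x_S$ from step 3 with $K=K_\gamma$. Different votes use disjoint observations. By (E1), their error events are independent and have probabilities $q(K_\gamma)$, whatever word was sent. By (16), Markov's inequality and the AM–GM inequality, at least half of the votes are wrong with probability at most

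$$256^{-s/2}\prod_\gamma\big(1+255\,q(K_\gamma)\big)\le8^{-s}.$$

Let $p(a,b,m)$ be the equivocation of one degree-$a$ coefficient of $x$ in $\mathcal C(a,b,m)$. By symmetry it does not depend on the coefficient. Since $h_2(q)\le2\sqrt q$, we have shown that, for large $m$,

$$p(a,r^+,m)\le2^{-s-1}.\tag{17}$$

*5) All degrees.* We use nesting inequalities of the kind found in [17]:

$$p(a-1,b-1,m)\le p(a-1,b-1,m-1)\le p(a,b,m),\qquad p(a,b-1,m)\le p(a,b,m).$$

For the first, discard all observations whose index contains $m$. For the second, take a coefficient whose index contains $m$, and reveal all coefficients of $u$ and $x$ whose index does not. For the third, reveal the degree-$b$ coefficients of $u$. With (15) and (17), these inequalities give

$$p(a',r,m)\le p(a,\,r+a-a',\,m)\le2^{-s-1}\qquad\text{for every }r^-<a'\le r .$$

Removing the degrees of $x$ one at a time by (E2), we obtain

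$$E(\mathcal C(r,r,m))\le n\,2^{-s-1}+E(\mathcal C(r^-,r,m)).$$

In the last code, $x$ can be decoded from the sum of the two outputs, by the choice of $R^-$. Then $u$ can be decoded on $W_{12}$. By (K1) and (E4), the last term is $2^{-2^{\Omega(\sqrt m)}}$, which is less than $2^{-s-1}$. Hence $\eta(m)\le2^{-s}$. ∎

### C. Proof of Proposition 1

Let $\log^{(j)}$ denote the $j$-fold logarithm, with $\log^{(0)}m=m$. Let $(\mathrm S_j)$ be the statement that, for all admissible parameters,

$$\log\frac1{\eta(m)}\ge(\log^{(j)}m)^3\quad\text{for large }m.$$

The bound (11) implies $(\mathrm S_3)$.

Suppose that $(\mathrm S_j)$ holds for some $j\ge1$. It holds in particular for $\eta^+$, so Lemma 5 applies with $w=\lceil3\log^{(j)}m\rceil$. Since $2^w\ge(\log^{(j-1)}m)^3$, we get $(\mathrm S_{j-1})$. After three rounds we have $(\mathrm S_0)$.

A last application of Lemma 5, with $w=\lfloor m^{1/13}\rfloor$, gives

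$$E(\mathcal C(r,r,m))\le2^{m-2^w}\le2^{-2^{m^{1/14}}}$$

for large $m$. ∎

## V. Case study: correlated signals at two nodes

In the sensor scheme of [1], two nodes apply the same channel encoder to uncompressed correlated data. They transmit over orthogonal links to a joint decoder. Yedla, Pfister and Narayanan [5], [6] sought encoders for this setting that work for all feasible channel pairs. They showed that independent random encoders do so, and demonstrated near-universal performance for spatially coupled ensembles. We determine what the common encoder (1) achieves.

Let $(X_1,X_2,Y)$ be an i.i.d. source with $X_1,X_2$ binary and with $Y$ available at the decoder. Assume that $X_1$ is uniform and independent of $(X_1+X_2,Y)$, and put $h=H(X_1+X_2|Y)$. This includes the model of [1], where $\Pr(X_1=X_2)=\rho$ and $h=h_2(\rho)$. It also includes the erasure correlation of [5].

**Theorem 2.** *Let $0<R<1$. Let both nodes encode such a source by (1), with $r=r(R,m)$, and transmit over independent BMS channels $W_1,W_2$.*

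*(a) If the four inequalities (3) hold, the joint MAP decoder recovers both source blocks with error probability at most $2^{-2^{m^{1/14}}}$ for large $m$.*

*(b) If one of them is strictly reversed, the error probability stays bounded away from zero. The same is then true for every linear encoder of limiting rate $R$ that is common to the two nodes.*

*Proof.* (a) If $h=1$, apply (K1) to each link. Otherwise put $u=\mathbf X_1$ and $\mathbf X=\mathbf X_1+\mathbf X_2$. Give the decoder $x+\mathbf X$ for an independent uniform $x$. After adding $G(x+\mathbf X)$ to the second output, it observes a uniform word of $\mathcal C(r,r,m)$ through $(P,W_1,W_2)$. Proposition 1 and (E4) apply.

(b) We have $H(X_1|X_2,Y)=H(X_2|X_1,Y)=h$ and $H(X_1,X_2|Y)=1+h$. By Fano's inequality, the first three conditions are necessary, in non-strict form, for arbitrary encoders. For the fourth, reveal $\mathbf X_1+\mathbf X_2$ and subtract its codeword from the second output. Both links then carry the same codeword of the uniform message $\mathbf X_1$. Fano's inequality gives $R\le C_{12}$. ∎

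The first three conditions define the Slepian–Wolf region. The fourth is the cost of sharing one linear encoder, and is the counterpart of the overlap constraint in [10].

There is no such cost at the operating point of [1], which has $R=1/2$, $\rho=0.939$ and antipodal signalling on AWGN links. Let $\sigma_1,\sigma_2$ be the values of $E_s/N_0$ on the two links. The sum constraint requires $C_1+C_2>0.665$. Since $C_j\le\frac12\log(1+2\sigma_j)$, concavity gives $\sigma_1+\sigma_2>0.58$.

The channel $W_{12}$ is the antipodal AWGN channel with $E_s/N_0=\sigma_1+\sigma_2$. Its capacity reaches $1/2$ at the well-known value $E_s/N_0\approx0.522$, so the fourth condition holds automatically. In this example one fixed encoder therefore works throughout the interior of the Slepian–Wolf region. Under block fading with gains known to the receiver, dominated convergence shows that its limiting error probability is at most the probability of falling outside that interior.

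## VI. Conclusions

For i.i.d. binary sources, BMS channels and rates in $(0,1)$, the unmodified Reed–Muller encoder lets a MAP decoder exploit a-priori information up to the Shannon limit, with vanishing block error probability. For two symmetrically correlated sources, it achieves the interior of the largest region open to a common linear encoder.

We did not optimize the constant $1/14$. Efficient decoding, sources with memory and general joint laws at the two nodes are not covered by these results.
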